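# Edge Ranking and Parallel Evaluation with Precedence: A √log n Threshold under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge ranking of a path colors its $n$ edges so that any two edges of the same color are separated by an edge of a smaller color. We study rankings whose colors must also increase along a given precedence relation. Minimizing the number of colors is the problem of evaluating an expression in the fewest parallel rounds when some operations have to wait for others. A recent manuscript on active learning with precedence gives an $O(\log n)$-approximation for this problem and asserts NP-hardness.

We determine how far that guarantee can be improved. A deterministic polynomial-time algorithm achieves ratio $O(\sqrt{\log n})$ for the largest color and the average color simultaneously. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm achieves $o(\sqrt{\log n})$ for either criterion. Ratio $(\log n)^{1/2-\epsilon}$ is NP-hard for every $\epsilon>0$. If the precedence graph has in-degree at most a large constant $\Delta$, the best ratio for the largest color is $\Theta(\log\Delta)$ unless P = NP.

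**Keywords:** Edge ranking, Precedence constraints, Parallel evaluation, Approximation algorithms, Hardness of approximation

## 1. Introduction

Let $\mathcal T=\{1,\dots,n\}$ be the edges of a path, listed from left to right. We call them *tests*, since an edge corresponds to asking on which side of it a hidden vertex lies. A directed acyclic graph $\mathcal F$ on $\mathcal T$ defines a precedence relation: $u\prec v$ if $u\ne v$ and $\mathcal F$ has a directed path from $u$ to $v$. A *ranking* assigns a positive integer color $c(v)$ to each test so that:

- **(R1)** if $u\prec v$, then $c(u)<c(v)$;
- **(R2)** between any two tests of equal color lies a test of smaller color.

In *Precedence Constrained Worst Case Ranking* (PCWCR) we minimize $\mathrm{COST}_W(c)=\max_v c(v)$. In *Precedence Constrained Average Case Ranking* (PCACR) we minimize $\mathrm{COST}_A(c)=\sum_v c(v)$.

A ranking has two interpretations. First, let the vertices be the operands of an expression and the edges its binary operations. In one parallel round, each current operand takes part in at most one operation. When rounds are numbered backwards and precedence is reversed, the feasible evaluations are exactly the rankings.

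Second, a ranking is a timetable for binary search, in which test $v$ takes place at time $c(v)$ if its answer is still unknown. The total time to identify all vertices then lies between $\mathrm{COST}_A(c)$ and $2\,\mathrm{COST}_A(c)$.

These rankings appear in the manuscript *Active Learning and Covering Problems with Precedence* (Anonymous, 2026). Its Section 3 ranks the layers of $\mathcal F$ one after another. This uses $O(h\log n)$ colors, where the *height* $h$ is the number of tests in a longest chain, and so gives an $O(\log n)$-approximation. Its Section 6.1 introduces the parallel evaluation problem and asserts that it is NP-hard.

The manuscript identifies these problems with its decision tree problem, in which each branch must itself perform all predecessors of the tests it uses. The two are different. If tests $1,\dots,n-1$ all precede test $n$, then such a tree has depth $n$, whereas $O(\log n)$ colors suffice. **Our approximation and hardness results concern rankings and parallel evaluation.** Observation 2 compares the two optima.

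### 1.1. Our contribution

We prove that the layering guarantee can be improved to its square root and, under ETH, no further.

- One ranking, computable in polynomial time, is an $O(\sqrt{\log n})$-approximation for both problems (Theorem 4).
- Ratio $o(\sqrt{\log n})$ is impossible in polynomial time for either problem under ETH. It is also impossible under FPT ≠ W[2], provided the $o(\cdot)$ is computable (Theorem 10).
- The exponent $1/2$ is optimal already under P ≠ NP (Theorem 11).
- For PCWCR with in-degree at most a large constant $\Delta$, ratio $O(\log\Delta)$ is achievable, and this order is optimal unless P = NP (Theorems 3 and 12).

We know of no earlier sublogarithmic approximation or superconstant hardness for these problems.

Without precedence, edge ranking was studied as a model of parallel assembly by Iyer et al. (1991), and it is solvable in linear time on trees (Lam and Yue, 2001). Decision trees and coverings with precedence are treated by Szyfelbein and Dereniowski (2026). The ratio $O(\sqrt{\log n})$ also occurs for searching in weighted trees, a different problem that has a quasi-polynomial approximation scheme (Dereniowski et al., 2017). Guruswami, Ren and Tang (2026) prove conditional polylogarithmic hardness for precedence constrained unit jobs on prescribed machines. There the conflicts between jobs are fixed, whereas in a ranking they depend on earlier choices.

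### 1.2. Our results and techniques

| precedence | problem | approximation | excluded ratio |
|---|---|---|---|
| inforest or outforest | PCWCR | $O(1)$ | none proved here |
| in-degree $\le\Delta$, large constant $\Delta$ | PCWCR | $O(\log\Delta)$ | $\gamma\log\Delta$ (P ≠ NP) |
| general | both | $O(\sqrt{\log n})$ | $o(\sqrt{\log n})$ (ETH), $(\log n)^{1/2-\epsilon}$ (P ≠ NP) |

Table 1: Polynomial-time approximability. Here $\gamma>0$ is an absolute constant.

Both general bounds come from balancing $s^2$ against $\log n$.

The algorithm does not guess which tests receive the next $s$ colors in an optimal ranking. It ranks every test that passes a simple necessary condition. Doing this layer by layer would take $s\log n$ colors. We stagger the tests using a hierarchy of samples, and need only $O(s^2+\log n)$ colors. The samples are $\epsilon$-nets (Haussler and Welzl, 1987), nested as in skip lists (Pugh, 1990). The staggering is in the spirit of random delays (Leighton et al., 1994) and exponential shifts (Miller et al., 2013).

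For the lower bound, note that precedence by itself expresses only AND. We show that (R2) supplies an OR gate with a timeout. The gate takes $O(s)$ colors if one of its inputs is ready, and bypassing it takes $s^2$ colors. An interval can release fewer than $2^{s^2}$ tests within $s^2$ colors. A ranking that beats the timeout must therefore find a sparse satisfying assignment of a monotone circuit.

The link between such assignments and scheduling with explicit OR constraints is known (Goldwasser and Motwani, 1997; Dinur and Safra, 2004). The hard circuits we use are due to Dinur and Safra (2004) and to Marx (2013), the latter with the parameters of Guruswami, Lin, Ren and Zheng (2026). Our contribution is to simulate them by rankings.

## 2. Preliminaries

Logarithms are binary, $n\ge2$, and $\ell=\lceil\log(n+1)\rceil$. An *interval* is a set of consecutive tests. The set $P[v]$ consists of $v$ and its predecessors. A set $X$ is *closed* if $P[v]\subseteq X$ for all $v\in X$.

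A *ranking of a closed set* $X$ colors only $X$ and satisfies (R1) and (R2), with the separating test belonging to $X$. The *gaps* of $X$ are the maximal intervals disjoint from $X$.

Any set of fewer than $2^j$ tests can be given $j$ consecutive colors so that (R2) holds within the set: give its median the smallest color and recurse. We call this *bisection*. The next lemma is the converse.

**Lemma 1** *Suppose that in a ranking all tests of an interval $I$ have color greater than $t$. Then fewer than $2^j$ tests of $I$ have color at most $t+j$.*

**Proof** The case $j=0$ is trivial. By (R2), at most one test of $I$ has color $t+1$. Removing it leaves at most two intervals, whose colors exceed $t+1$. By induction the count is at most $1+2(2^{j-1}-1)$. ■

**Observation 1** *The optimal costs satisfy $\mathrm{OPT}_W\ge\max\{h,\ell\}$ and $\mathrm{OPT}_A\ge n\ell/4$.*

The first bound follows from (R1) and Lemma 1. For the second, fewer than $2^{\ell-2}\le n/2$ tests have color at most $\ell-2$, and the others have color at least $\ell-1\ge\ell/2$.

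**Lemma 2** *Let $X$ and $X\cup Y$ be closed, with $X\cap Y=\emptyset$, and let $X$ be ranked with colors at most $t$. Let $\phi:Y\to\{1,\dots,q\}$ increase strictly along $\prec$. Suppose that for every $k$, each interval avoiding $X\cup\{u\in Y:\phi(u)<k\}$ contains fewer than $2^b$ tests with $\phi=k$. Then the ranking extends in polynomial time to $X\cup Y$, using colors in $(t,t+qb]$.*

**Proof** For each $k$ and each maximal interval of the stated kind, color its tests with $\phi=k$ by bisection, using colors in $(t+(k-1)b,\,t+kb]$. Condition (R1) is immediate.

Two new tests of equal color have the same value $k$. If they lie in the same maximal interval, bisection separates them. Otherwise a test of $X$, or a test with smaller $\phi$, lies between them. ■

In particular, suppose the uncolored tests have height $h'$. Take $b=\ell$, and let $\phi(v)$ be the size of a longest uncolored chain ending in $v$. Then the ranking can be completed with $h'\ell$ further colors. This is the layering algorithm of Anonymous (2026), and we call it *completion by layers*.

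## 3. A warm up: Bounded degree

**Theorem 3** *Let $\Delta\ge1$. If all in-degrees of $\mathcal F$ are at most $\Delta$, or all out-degrees are at most $\Delta$, then PCWCR has a polynomial-time $O(\log(2\Delta))$-approximation.*

**Proof** We contract alternate edges, as in parallel contraction algorithms (Miller and Reif, 1985), and use weights to choose the parity. Define
$$w(v)=1+2\sum_{u\to v}w(u),\qquad W=\sum_v w(v),$$
where $u\to v$ denotes an arc of $\mathcal F$.

Start with $U=\mathcal T$. In each round, number the tests of $U$ from left to right and split the $\prec$-maximal tests of $U$ by the parity of their number. Remove the part $M$ of larger weight. The set $U$ stays closed.

When $U$ is empty, color the tests by their rounds, with the last round receiving color 1. Condition (R1) holds. Two tests removed together are separated by a test of the other parity, which is removed later, so (R2) holds.

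Let $\Phi$ be the total weight of the maximal tests of $U$. Every test that becomes maximal in a round has an arc into $M$, so these tests weigh at most $w(M)/2$ in total. Hence $\Phi$ drops by at least $w(M)/2\ge\Phi/4$. Since $1\le\Phi\le W$ while $U\neq\emptyset$, there are at most $1+\log_{4/3}W$ rounds.

Unfolding the definition, $W$ counts directed paths, giving weight $2^j$ to a path with $j$ arcs. There are at most $n\Delta^j$ such paths, and $j<h$. Thus $W\le n(2\Delta)^h$, and we use $O(\log n+h\log(2\Delta))$ colors. Observation 1 finishes the proof. ■

**Observation 2** *If there is a decision tree of depth $D$ in which every branch performs all predecessors of the tests it uses, then $\mathrm{OPT}_W=O(D)$.*

Indeed, every test is needed to distinguish its two endpoints, so $|P[v]|\le D$ for all $v$. Also $\ell\le D$. A directed path is determined by its set of tests, which gives $W\le n3^D$.

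## 4. Ranking with general precedence

Throughout this section $s=\lceil\sqrt\ell\,\rceil$, so that $n<2^{s^2}$.

**Theorem 4** *A deterministic polynomial-time algorithm finds a ranking $c$ such that, for every ranking $c^*$ and every test $v$,*
$$c(v)\le 10s^2\left\lceil c^*(v)/s\right\rceil .$$
*In particular, $c$ is an $O(\sqrt{\log n})$-approximation for both PCWCR and PCACR.*

The algorithm works in phases. We first show that a phase uses $10s^2$ colors, and then that it keeps up with $s$ colors of $c^*$.

### 4.1. The cost of a phase

Let $X$ be the closed set ranked so far. For $v\notin X$, put $R(v)=P[v]\setminus X$, and let $d(v)$ be the size of a longest chain in $R(v)$. Call $v$ *eligible* if
$$d(v)\le s\qquad\text{and}\qquad |R(v)\cap G|<2^s\ \text{ for every gap $G$ of $X$.}$$
Let $Y$ be the set of eligible tests. If $v\in Y$, then $R(v)\subseteq Y$, so $X\cup Y$ is closed. Every minimal uncolored test is eligible.

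A *range* is a nonempty set $\{u\in I\cap Y:d(u)=j\}$, where $I$ is an interval and $j$ an integer. A range is determined by its leftmost and rightmost members, so there are at most $n^2$ ranges.

Put $K=3s^22^s$. For $Z\subseteq Y$, a range is *$Z$-heavy* if it meets $R(v)$ for more than $K$ tests $v\in Z$.

**Lemma 5** *For any $Z\subseteq Y$ one can find in polynomial time a set $\mathrm{Net}(Z)\subseteq Z$, of size at most $2^{-s}|Z|$, such that every $Z$-heavy range meets $R(v)$ for some $v\in\mathrm{Net}(Z)$.*

**Proof** If $|Z|\le K$, take the empty set. Otherwise repeatedly pick the test $v\in Z$ for which $R(v)$ meets the most heavy ranges not yet met. By averaging, each pick meets at least a $K/|Z|$ fraction of them. After $\lceil2s^2|Z|/K\rceil$ picks, at most $n^2e^{-2s^2}<1$ remain. The number of picks is at most $3s^2|Z|/K=2^{-s}|Z|$. ■

```
Algorithm 1: The O(√log n)-approximation for PCWCR and PCACR
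procedure RANK(T, F)
    X ← ∅
    while X ≠ T do
        Y ← the eligible tests;  Z_0 ← Y
        for i = 1, ..., s do Z_i ← Net(Z_{i-1})
        for i = 0, ..., s do Y_i ← the union of R(v) over v ∈ Z_i
        foreach u ∈ Y do
            λ(u) ← max{ i : u ∈ Y_i }
            φ(u) ← d(u) + s − λ(u)
        end
        Rank Y with the next 10s² colors (Lemma 2, q = 2s, b = 5s)
        X ← X ∪ Y
    end
```

**Lemma 6** *In every phase, $\phi$ satisfies the assumptions of Lemma 2 with $q=2s$ and $b=5s$.*

**Proof** Since $|Z_s|\le2^{-s^2}n<1$, we have $Y=Y_0\supseteq\dots\supseteq Y_s=\emptyset$. Thus $0\le\lambda\le s-1$ and $1\le\phi\le2s$.

If $u\prec v$ are both in $Y$, then $d(u)<d(v)$, and every $Y_i$ containing $v$ contains $u$. Hence $\phi(u)<\phi(v)$.

Let $I$ be an interval avoiding $X\cup\{u\in Y:\phi(u)<k\}$. Fix $j\in\{1,\dots,s\}$, and suppose that the range $A=\{u\in I\cap Y:d(u)=j\}$ contains a test with $\phi=k$. All such tests have $\lambda=i$, where $i=j+s-k$, and so belong to $Y_i$.

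No test of $A$ belongs to $Y_{i+1}$, because it would have $\phi<k$. By Lemma 5, $A$ is therefore not $Z_i$-heavy. Hence at most $K$ of the sets $R(v)$ with $v\in Z_i$ meet $A$. Since $I$ lies in one gap, each of them contributes fewer than $2^s$ tests. It follows that $|A\cap Y_i|<K2^s$.

Summing over $j$, the interval contains fewer than $sK2^s=3s^34^s\le2^{5s}$ tests with $\phi=k$. The last inequality uses $s\le2^{s-1}$. ■

### 4.2. The number of phases

**Lemma 7** *For every ranking $c^*$, after $p$ phases $X$ contains all tests $v$ with $c^*(v)\le ps$.*

**Proof** The claim is trivial for $p=0$. Assume it for $p$, and let $v\notin X$ satisfy $c^*(v)\le(p+1)s$. All tests of $R(v)$ have $c^*$-colors in $(ps,(p+1)s]$, so $d(v)\le s$.

In any gap $G$, all $c^*$-colors exceed $ps$. Lemma 1 gives $|R(v)\cap G|<2^s$. Thus $v$ is eligible and is ranked in phase $p+1$. ■

**Proof of Theorem 4** There are at most $n$ phases, each taking polynomial time. Lemmas 2, 6 and 7 give the stated bound, which implies $c(v)\le10s\,c^*(v)+10s^2$. By Observation 1 and $s\le\ell$,
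$$\mathrm{COST}_W(c)\le20s\cdot\mathrm{OPT}_W,\qquad \mathrm{COST}_A(c)\le50s\cdot\mathrm{OPT}_A .\qquad■$$

## 5. Hardness

In this section $s\ge1$ is a parameter of the reduction.

### 5.1. Gates with a timeout

Our instances are concatenations of intervals called *blocks*. Between consecutive blocks we put a *fence*, which is a test with no incident arcs.

Whenever we construct a ranking, we first color the fences by bisection with colors at most $\ell$, and give all other tests larger colors. It then suffices to check (R2) within each block. Our lower bounds make no assumption about the colors of the fences.

We use three gadgets.

- **AND$(a_1,\dots,a_m)$** is a block with a single test, which has arcs from the tests $a_1,\dots,a_m$.
- **CHOICE$(z,A)$** is a block with one test for each element of a set $A$. Each of these tests has an arc from the test $z$.
- **OR$(z;a_1,\dots,a_m)$** consists of $s$ blocks called *combs*, and a block with a single *output* test $o$.

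A comb has $2^s$ tests called *teeth*. Between every two consecutive teeth lie $m$ tests called *helpers*, the $i$-th of which has an arc from $a_i$. We allow $m=0$. For $s=2$ and $m=3$ a comb looks as follows, with teeth drawn as bars:
$$\big|\ \ 1\ 2\ 3\ \ \big|\ \ 1\ 2\ 3\ \ \big|\ \ 1\ 2\ 3\ \ \big|$$

The test $z$ has an arc to every tooth of the first comb. For $k<s$, every tooth of comb $k$ has an arc to every tooth of comb $k+1$. Every tooth of the last comb has an arc to $o$. Helpers have no successors, so they influence the output only through (R2).

**Lemma 8** *In every ranking $c$:*

*(a) fewer than $2^{s^2}$ tests of* CHOICE$(z,A)$ *have color at most $c(z)+s^2$;*

*(b) the output of* OR$(z;a_1,\dots,a_m)$ *satisfies $c(o)>\min\{c(z)+s^2,c(a_1),\dots,c(a_m)\}$.*

*Conversely, suppose a closed set is ranked, with all fences colored at most $\ell$ and with $z$ colored at most $t$, where $t\ge\ell$. Suppose also that the gadget in question is still uncolored. Then the ranking extends to a larger closed set as follows:*

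*(c) any fewer than $2^s$ tests of* CHOICE$(z,A)$ *can receive colors at most $t+s$;*

*(d) if some $a_i$ has color at most $t$, the output of the* OR *gadget can receive color $t+2s+1$.*

*Only tests of the gadget are colored in (c) and (d).*

**Proof** Part (a) is Lemma 1, and part (c) is bisection.

For (b), assume $c(o)\le c(a_i)$ for all $i$. Then every helper has color greater than $c(o)$. Let $t_0=c(z)$, and let $t_k$ be the largest color of a tooth of comb $k$. Since $t_{k-1}<c(o)$, all tests of comb $k$, helpers included, have color greater than $t_{k-1}$. The comb has $2^s$ teeth, so Lemma 1 gives $t_k>t_{k-1}+s$. Hence $c(o)>t_s>c(z)+s^2$.

For (d), in every comb color the $2^s-1$ helpers of $a_i$ by bisection with colors $t+1,\dots,t+s$. These helpers separate all the teeth. Give every tooth of comb $k$ the color $t+s+k$, and give $o$ the color $t+2s+1$. ■

### 5.2. Reducing monotone circuits to ranking

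Let $C$ be a circuit of AND and OR gates with unbounded fan-in, whose variables are partitioned into *classes*. Its size $|C|$ counts nodes and wires. We identify an assignment with its set of true variables. The *load* of an assignment is the largest number of true variables in one class.

**Lemma 9** *There is an absolute constant $\kappa$ with the following property. Given such a circuit $C$ of depth at most four and an integer $s\ge1$, one can construct in time $(2^s|C|)^{O(1)}$ an integer $r$ and an instance with $n$ tests such that:*

1. *if an assignment of load less than $2^s$ satisfies $C$, then $\mathrm{OPT}_W\le\kappa rs$ and $\mathrm{OPT}_A\le\kappa rsn$;*
2. *if no assignment of load less than $2^{s^2}$ satisfies $C$, then $\mathrm{OPT}_W\ge rs^2$ and $\mathrm{OPT}_A\ge rs^2n/2$.*

*Consequently, a ratio below $s/(2\kappa)$ for either problem distinguishes the two cases.*

**Proof** Begin with a block holding a single test $z_0$. Then add $r$ *stages*. Stage $p$ represents each node of $C$ by a test, as follows.

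- For each class $A$ it contains CHOICE$(z_{p-1},A)$, whose tests represent the variables of $A$.
- For each AND gate it contains an AND gadget on the tests representing the inputs of the gate.
- For each OR gate it contains an OR gadget on the tests representing the inputs, with $z=z_{p-1}$. The output of the gadget represents the gate.
- It ends with a test $z_p$, the AND of $z_{p-1}$ and the test representing the output of $C$.

A stage has $O(s2^s|C|)$ tests, and we let $r$ be their number. Finally add a *tail* block containing half of all the tests of the instance, each with an arc from $z_r$. Then $n=O(r^2)$, and hence $\ell=O(r)$.

*Case 1.* Fix a satisfying assignment of load less than $2^s$. Color the fences, and give $z_0$ the color $\ell+1$.

Suppose $z_{p-1}$ has color $t$. By Lemma 8(c), the true variables of stage $p$ can receive colors at most $t+s$. By induction and Lemma 8(d), a true gate at most $j$ levels above the variables can receive a color at most $t+s+j(2s+1)$. So $z_p$ receives a color at most $t+9s+5$. After all stages, a closed set containing $z_0,\dots,z_r$ is ranked with $O(rs)$ colors.

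Every arc leaving stage $p$ starts at $z_p$, and all predecessors of $z_p$ are colored. A chain of uncolored tests therefore lies within one stage or within the tail. Since $C$ has depth at most four, such a chain has $O(s)$ tests. Completion by layers adds $O(s\ell)=O(rs)$ colors. This bounds $\mathrm{OPT}_W$, and $\mathrm{OPT}_A\le n\cdot\mathrm{OPT}_W$.

*Case 2.* Fix a ranking $c$ and a stage $p$. Put $t=c(z_{p-1})+s^2$, and let $L$ be the set of variables whose tests in this stage have color at most $t$. By Lemma 8(a), $L$ has load less than $2^{s^2}$, so it does not satisfy $C$.

We claim that every node of $C$ that is false under $L$ is represented by a test of color greater than $t$. We argue by induction from the variables, for which this is the definition of $L$. A false AND gate has a false input, and (R1) applies. A false OR gate has only false inputs, and Lemma 8(b) applies.

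Thus $c(z_p)>c(z_{p-1})+s^2$ for every $p$. All $n/2$ tests of the tail have color greater than $rs^2$. ■

### 5.3. General precedence constraints

ETH states that for some $\delta>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\delta m})$.

**Theorem 10** *Under ETH, neither PCWCR nor PCACR has a polynomial-time $o(\sqrt{\log n})$-approximation. Unless FPT = W[2], neither has a polynomial-time $\sqrt{\log n}/g(n)$-approximation for any computable, nondecreasing, unbounded function $g$.*

**Proof** We reduce from deciding whether a graph on a set $V$ of $N$ vertices has a dominating set of size at most $k$. This problem is W[2]-complete (Downey and Fellows, 1995). Put
$$s=\left\lfloor\sqrt{(\log N)/k}\right\rfloor,\qquad\Lambda=2^{s^2}\le N^{1/k},$$
and suppose $N$ is large enough that $2^s>k$.

In time polynomial in $N$ and $\Lambda$, one can construct functions $f_1,\dots,f_M:V\to\{1,\dots,\Lambda^2\}$ such that every set of at most $\Lambda$ vertices is mapped injectively by some $f_i$ (Alon et al., 1995; see Guruswami, Lin, Ren and Zheng, 2026, Lemma 2.2). Following Marx (2013), define
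$$C=\bigwedge_{i=1}^{M}\ \ \bigvee_{b\in\{1,\dots,\Lambda^2\}^k}\ \ \bigwedge_{u\in V}\ \ \bigvee_{\substack{v\text{ equal or adjacent to }u\\ f_i(v)\in\{b_1,\dots,b_k\}}}x_v .$$
All variables form one class. Since $\Lambda^{2k}\le N^2$, the size of $C$ is polynomial in $N$, with an exponent independent of $k$.

A dominating set of size at most $k$ satisfies $C$: for each $i$, let $b$ list its image under $f_i$. Its load is less than $2^s$.

Conversely, let a set $L$ with $|L|<\Lambda$ satisfy $C$. Choose $f_i$ injective on $L$, and a tuple $b$ that makes the $i$-th disjunction true. The vertices $v\in L$ with $f_i(v)\in\{b_1,\dots,b_k\}$ form a dominating set of size at most $k$.

Apply Lemma 9. The instance has $N\le n\le N^a$ for an absolute constant $a$, so $\sqrt{\log n}\le2s\sqrt{ak}$. For nondecreasing $g$, ratio $\sqrt{\log n}/g(n)$ therefore decides the instance as soon as $g(N)>4\kappa\sqrt{ak}$.

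If $g$ is unbounded, both requirements on $N$ hold for all $N\ge N_0(k)$, and smaller graphs can be solved exhaustively. If $g$ is also computable, so is $N_0$, and we obtain FPT = W[2].

Any $o(\sqrt{\log n})$ ratio is at most $\sqrt{\log n}/g(n)$ for some nondecreasing unbounded $g$, possibly not computable. For each fixed $k$ we still obtain an $O(N^{a'})$-time algorithm, with $a'$ independent of $k$. A 3-SAT formula with $m$ variables reduces to a dominating set instance with parameter $k$ and $N=k2^{\lceil m/k\rceil}+\mathrm{poly}(m)$ (Pătraşcu and Williams, 2010). Taking $k$ large contradicts ETH. ■

**Theorem 11** *For every $\epsilon\in(0,1/2)$, it is NP-hard to approximate PCWCR or PCACR within $(\log n)^{1/2-\epsilon}$.*

**Proof** We use the following theorem of Dinur et al. (2011), restated as Theorem 1.5 by Dinur et al. (2015). On inputs of length $N$, every NP language has a PCP verifier with:

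- $O(\log N)$ random bits and $q=O(1/\epsilon)$ queries;
- perfect completeness and soundness error $\delta=2^{-(\log N)^{1-\epsilon}}$;
- an alphabet of size $\mathrm{poly}(1/\delta)$.

As in Dinur and Safra (2004), introduce a variable $x_{i,\sigma}$ for each proof position $i$ and symbol $\sigma$. The variables of one position form a class. Let $C$ be the AND over random strings, of the OR over accepting views, of the AND of the variables describing the view. This circuit has depth three and polynomial size. A valid proof gives a satisfying assignment of load one.

Set $s=\lfloor\sqrt{(\log N)^{1-\epsilon}/q}\rfloor$, and suppose an assignment of load less than $2^{s^2}$ satisfies $C$. At each position choose independently a uniform symbol among those whose variables are true, or any symbol if there are none. For each random string, the verifier accepts this proof with probability greater than $2^{-qs^2}\ge\delta$. So the input is in the language.

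Lemma 9 now gives an instance with $n\le\mathrm{poly}(N)$. For large $N$ we have $(\log n)^{1/2-\epsilon}<s/(2\kappa)$, which proves the theorem. ■

### 5.4. Bounded in-degree

In the construction above, one test $z_p$ waits for the whole circuit. To bound the in-degree, we replace it by many tests that are kept roughly synchronized.

**Theorem 12** *There is a constant $\gamma>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to approximate PCWCR within $\gamma\log\Delta$ on instances of in-degree at most $\Delta$.*

**Proof** Let $s=\lfloor\log\Delta\rfloor$. We use two standard tools.

A Label Cover instance consists of a bipartite graph $(V,E)$ without isolated vertices, an alphabet $\Sigma$, and a set of allowed label pairs for each edge. Apply $O(s^2)$-fold parallel repetition (Raz, 1998) to the 3SAT-5 game (Feige, 1998). This shows that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $2^{-2s^2-2}$ fraction of the edges, even when the degrees and the alphabet size are $2^{O(s^2)}$.

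We also take a $d_0$-regular multigraph $H$ on the vertex set $E$, where $d_0$ is an absolute constant, whose nontrivial normalized eigenvalues have absolute value at most $1/2$. Such graphs can be built in polynomial time (see Alon, 2021). By the expander mixing lemma, if $S$ contains at least half of $E$, then at least three quarters of $E$ have an $H$-neighbor in $S$.

*Construction.* Start with a one-test block $z_{0,e}$ for each $e\in E$. Stage $p$ contains the following.

- For each vertex $v$, a tree of AND gadgets on the inputs $z_{p-1,e}$ with $e\ni v$. It has fan-in at most $2^s$, depth $O(s)$ and root $y_v$.
- For each vertex $v$, the gadget CHOICE$(y_v,\Sigma)$, whose tests represent the labels of $v$.
- For each edge $e$ and each of its allowed pairs, the AND of the two label tests.
- For each edge $e$, an OR gadget on these pair tests, with $z=z_{p-1,e}$ and output $o_e$.
- For each edge $e$, a test $z_{p,e}$, the AND of $o_{e'}$ over the $H$-neighbors $e'$ of $e$.

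The number $r$ of stages again equals the number of tests in a stage, so $n=O(r^2)$. All in-degrees are at most $\max\{2^s,d_0\}\le\Delta$.

*Completeness.* Given a satisfying labeling, use Lemma 8(c) on the chosen labels and Lemma 8(d) on the chosen pairs. Each stage takes $O(s)$ colors. Only unused label tests, pair tests and helpers remain uncolored, and they have height at most three. Completion by layers gives $\mathrm{OPT}_W=O(rs)$, with an absolute constant.

*Soundness.* Fix a ranking $c$. Call an edge $e$ *$p$-late* if $c(z_{p,e})\ge ps^2$. We show by induction that at least three quarters of the edges are $p$-late. This is clear for $p=0$.

In stage $p$, let $L_v$ be the set of labels of $v$ whose tests have color at most $ps^2$. If $v$ is an endpoint of a $(p-1)$-late edge, then $c(y_v)\ge(p-1)s^2$. Lemma 8(a) then gives $|L_v|<2^{s^2}$.

At most $|E|/4$ of the $(p-1)$-late edges $uv$ have an allowed pair in $L_u\times L_v$. Otherwise, choosing labels at random from these lists would satisfy more than a $2^{-2s^2-2}$ fraction of $E$ in expectation.

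The remaining $(p-1)$-late edges make up at least half of $E$. For each such edge $e$, all pair tests have color greater than $ps^2$, so $c(o_e)>ps^2$ by Lemma 8(b). By the choice of $H$, at least three quarters of the edges are $p$-late.

Therefore $\mathrm{OPT}_W\ge rs^2$, and the gap is $\Omega(s)=\Omega(\log\Delta)$. ■

## 6. Conclusions and Future Work

Under ETH, the best polynomial-time ratio for ranking a path with precedence, and hence for parallel evaluation with precedence, is $\Theta(\sqrt{\log n})$. Under P ≠ NP we have determined the exponent.

The upper bound relies on the fact that one colored edge separates a path. In a tree, a sampled edge need not separate the others, so Lemma 6 does not carry over. The corresponding threshold for edge rankings of trees is not determined here. We also leave open whether PCWCR can be solved exactly in polynomial time when the precedence graph is an inforest or an outforest.

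## References

N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 41, 2021.

N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

Anonymous. Active learning and covering problems with precedence. Manuscript under review for COLT, 2026.

D. Dereniowski, A. Kosowski, P. Uznański, and M. Zou. Approximation strategies for generalized binary search in weighted trees. arXiv:1702.08207, 2017.

I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20(3), 2011.

I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. In *STOC*, 2015. arXiv:1505.06362.

I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5), 2004.

R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness I: Basic results. *SIAM Journal on Computing*, 24(4), 1995.

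U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

M. H. Goldwasser and R. Motwani. Intractability of assembly sequencing: Unit disks in the plane. In *WADS*, 1997.

V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.

V. Guruswami, X. Ren, and S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

A. V. Iyer, H. D. Ratliff, and G. Vijayan. On an edge ranking problem of trees and graphs. *Discrete Applied Mathematics*, 30(1), 1991.

T. W. Lam and F. L. Yue. Optimal edge ranking of trees in linear time. *Algorithmica*, 30(1), 2001.

F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2), 1994.

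D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1), 2013.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *FOCS*, 1985.

M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

W. Pugh. Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*, 33(6), 1990.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.
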